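# On the Worst-Case Error of the Bethe Free Energy Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bethe approximation is exact on trees, but its error on graphs with cycles is hard to predict. We determine its worst case for binary pairwise models. On every graph, and for all coupling signs and external fields, the relative error of the Bethe partition function is at most the total weight of the nonempty even subgraphs. The zero-field ferromagnet attains this bound whenever its Bethe free energy is convex. For the free energy functional itself, the corresponding bound is sharp at every temperature. In the convex regime, a single Bethe Hessian therefore certifies the error, and we also bound the errors of the marginals. Finally, we show that the additional convexity created by frustration behaves differently. It is coNP-hard to verify, and it excludes neither a phase transition nor NP-hardness of inference.

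## 1. Introduction

Exact inference in graphical models is intractable in general. A standard remedy is to minimize the Bethe free energy, directly or by loopy belief propagation (LBP). The method is used mostly on graphs with many short cycles, with couplings of both signs, and with fields that depend on data. One would like to know how wrong it can be there.

Leisenberger, Knoll, and Pernkopf (2024) propose to judge the Bethe free energy by its convexity on the *Bethe box*, the set that remains after the pairwise marginals have been optimized out. They give two sufficient conditions for convexity, observe in experiments that convex instances are mostly accurate, and name the quantification of reliability as an open problem. Their analysis also shows that the center of the box is the first point at which an edge-specific Hessian degenerates.

In this work, we prove that the center is also the point at which the Bethe free energy can exceed the *exact* free energy the most. Fix a graph and bounds $|J_{ij}|\le K_{ij}$ on the couplings. Call an edge set *even* if it meets every node an even number of times. Our main result (Theorem 5) says that, for all signs and all fields,

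$$\left|\frac{Z}{Z_B}-1\right|\;\le\;\sum_{\emptyset\ne S\text{ even}}\ \prod_{(i,j)\in S}\tanh K_{ij}. \tag{1}$$

No assumption is made on degrees, girth, or temperature. If the Bethe free energy of the ferromagnet $J=K$ is convex, that model without fields attains equality. Hence (1) is the exact worst-case error throughout the range that any convexity criterion based on coupling strengths can certify. The proof adds one edge at a time while all singleton marginals are held fixed. We then express the error through the Bethe Hessian at the center (Corollary 6) and bound the errors of the marginals (Theorem 7).

A frustrated model can remain convex beyond this range. Our second group of results shows that such convexity is not a certificate of reliability. There are bounded-degree models with a uniformly convex Bethe free energy whose exact free energy per node is NP-hard to approximate (Theorem 9). Deciding convexity is itself coNP-hard (Theorem 10).

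Sec. 2 contains notation and earlier work, Sec. 3 the error bounds, and Sec. 4 the results on frustrated models. Sec. 5 concludes. All proofs are in the appendices.

## 2. Background

### 2.1 Mathematical Preliminaries

We write $\mathbf A\succ0$ for positive definiteness, and $\mathbf A\succeq\mathbf A'$ if $\mathbf A-\mathbf A'$ is positive semidefinite. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. A nonnegative matrix $\mathbf B$ has spectral radius less than one if $\mathbf By<y$ entrywise for some positive vector $y$.

Let $\mathrm{MC}$ be the size of a maximum cut of a cubic graph on $n$ nodes. There are constants $c_1<c_2$ for which it is NP-hard to distinguish $\mathrm{MC}\le c_1n$ from $\mathrm{MC}\ge c_2n$ (Berman and Karpinski, 1999).

### 2.2 Model Specification

Let $G$ be a simple graph with $N$ nodes, edge set $E$, and neighborhoods $\mathcal N(i)$. We absorb the inverse temperature into the parameters and consider

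$$p(x)=\frac1{Z(J,\theta)}\exp\Big(\sum_{(i,j)\in E}J_{ij}x_ix_j+\sum_i\theta_ix_i\Big),\qquad x\in\{\pm1\}^N.$$

The magnetization of node $i$ is $m_i(J,\theta)=\mathbb E_{J,\theta}[x_i]$. Its *effective field* is $\operatorname{artanh}m_i(J,\theta)$.

Given strengths $K_{ij}>0$, the class $\mathcal M(G,K)$ consists of all models with $|J_{ij}|\le K_{ij}$ and arbitrary fields. Its *reference model* has $J=K$ and $\theta=0$. Put $t_{ij}=\tanh K_{ij}$ and

$$\Xi(G)=\sum_{S\subseteq E\text{ even}}\ \prod_{(i,j)\in S}t_{ij}=2^{-N}\sum_x\prod_{(i,j)\in E}(1+t_{ij}x_ix_j)=\frac{Z(K,0)}{2^N\prod\cosh K_{ij}}. \tag{2}$$

In the reference model, $\mathbb E[x_ix_j]$ is nonnegative and at most the sum of $\prod t_e$ over the self-avoiding paths from $i$ to $j$ (Fisher, 1967).

### 2.3 Gibbs Variational Principle and Bethe Approximation

We parameterize the Bethe box by magnetizations, so that $\mathbb B=(-1,1)^N$ with center $0$. The minimum of the Gibbs free energy over all distributions with magnetizations $m$ is

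$$\mathcal F(m)=\max_{\eta\in\mathbb R^N}\{(\eta-\theta)\cdot m-\log Z(J,\eta)\}.$$

The maximizer $\eta$ is the unique field under which the magnetizations equal $m$. It depends smoothly on $(J,m)$, and

$$\frac{\partial\mathcal F}{\partial m_i}=\eta_i-\theta_i,\qquad \frac{\partial\mathcal F}{\partial J_{ij}}=-\mathbb E_{J,\eta}[x_ix_j]. \tag{3}$$

The minimum of $\mathcal F$ is $-\log Z$ and is attained at $m^*=m(J,\theta)$ (Wainwright and Jordan, 2008).

A law of two spins with means $a,b$ has the form $\pi(x,y)=\frac14(1+ax+by+\gamma xy)$. We call $\frac14\sum xy\log\pi(x,y)$ its *coupling*. This is the derivative of the mutual information $\mathrm{MI}(\pi)$ in $\gamma$. It increases from $-\infty$ to $\infty$, with derivative $\frac1{16}\sum1/\pi(x,y)$. So exactly one law $\pi_J$ has means $a,b$ and coupling $J$, and it attains

$$\phi(J;a,b)=\max_\gamma\{J\gamma-\mathrm{MI}(\pi)\}.$$

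With primes denoting derivatives in $J$, we have

$$\phi(0)=0,\qquad \phi'(J)=\mathbb E_{\pi_J}[xy],\qquad \phi''(J)=\frac{16}{\sum1/\pi_J(x,y)}. \tag{4}$$

Let $\mathcal S(a)$ be the entropy of a spin with mean $a$. The Bethe free energy on the box (Welling and Teh, 2001) is

$$\mathcal F_B(m)=-\sum_i\big(\theta_im_i+\mathcal S(m_i)\big)-\sum_{(i,j)\in E}\phi(J_{ij};m_i,m_j).$$

It attains its minimum $-\log Z_B$ at an interior point $m^B$, and its stationary points correspond to the fixed points of LBP (Yedidia, Freeman, and Weiss, 2005). Our object of study is the *error function*

$$\mathcal E(m)=\mathcal F_B(m)-\mathcal F(m).$$

It does not depend on $\theta$. Comparing the two minima gives

$$\inf_{\mathbb B}\mathcal E\le\log(Z/Z_B)\le\sup_{\mathbb B}\mathcal E. \tag{5}$$

### 2.4 Related Work

Chertkov and Chernyak (2006) expand $Z/Z_B$ as a sum over generalized loops. Without fields, and at the central fixed point, only even subgraphs contribute, and (1) is the triangle inequality. With fields, subgraphs with nodes of odd degree contribute as well. They have no counterpart in (1), so a termwise comparison fails.

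Ruozzi (2012) proves $Z\ge Z_B$ for ferromagnets. Weller and Jebara (2014) prove $Z\le2^kZ_B$ if deleting $k$ nodes leaves a forest. Vontobel (2025) studies the ratio through double covers, and Midha et al. (2026) control corrections to belief propagation under a decay hypothesis on loops. The result closest to ours is that of Saade, Krzakala, and Zdeborová (2017), who bound $\Xi(G)$ by the square root of the graph zeta function. This is the upper bound of Corollary 6 for the reference model. Recursive bounds on the marginals are due to Ihler (2007) and Mooij and Kappen (2008).

We use two ideas from elsewhere. Varying the couplings at fixed magnetizations goes back to Plefka (1982) and Georges and Yedidia (1991), who use it to derive series expansions. Our control of effective couplings follows the correlation inequality of Ding, Song, and Sun (2023); see Abdelghani et al. (2026) and Ho (2026) for recent work on that inequality.

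## 3. Error of the Bethe Free Energy: Theory

We first collect properties of $\mathcal F_B$ (Sec. 3.1). We then bound $\mathcal E$ edge by edge (Sec. 3.2), bound its gradient node by node (Sec. 3.3), and discuss examples (Sec. 3.4). The proofs are in Appendices A and B.

### 3.1 Properties of the Bethe Free Energy

Let $\sigma_i=\sqrt{1-m_i^2}$. Let $\rho_{ij}=\rho_{ij}(m)$ be the correlation coefficient of the law with means $m_i,m_j$ and coupling $J_{ij}$.

**Lemma 1.** *For all $m_i,m_j\in(-1,1)$ and $J=J_{ij}\in\mathbb R$:*

*(a) $0<\phi''(J)\le1/\cosh^2J$ and $|\partial\phi'/\partial m_i|\le1$.*

*(b) $\rho_{ij}$ has the sign of $J$, and $|\rho_{ij}|\le\tanh|J|$, with equality at the center.*

*(c) If $|J|\le1$, then $\rho_{ij}=\sigma_i\sigma_j\,(J+O(J^2))$, with an absolute constant.*

For edge weights $\rho\in(-1,1)^E$, define the symmetric matrix $\mathbf H(\rho)$ by

$$\mathbf H(\rho)_{ii}=1+\sum_{j\in\mathcal N(i)}\frac{\rho_{ij}^2}{1-\rho_{ij}^2},\qquad \mathbf H(\rho)_{ij}=-\frac{\rho_{ij}}{1-\rho_{ij}^2}\quad\text{for }(i,j)\in E,$$

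with zeros elsewhere. In our coordinates, the known formula for the Bethe Hessian (Weller and Jebara, 2013) reads

$$\nabla^2\mathcal F_B(m)=\mathbf D^{-1}\mathbf H(\rho(m))\,\mathbf D^{-1},\qquad\mathbf D=\operatorname{diag}(\sigma_i). \tag{6}$$

In particular, $\mathbf H_0:=\mathbf H(t)$ is the Hessian of the reference model at the center. The next lemma is in substance the spectral criterion of Mooij and Kappen (2007), which Watanabe and Fukumizu (2011) relate to convexity. We prove the form that we need.

**Lemma 2.** *Let $\mathbf H_0\succ0$ and $|\rho_e|\le t_e$ for all edges. Then $\mathbf H(\rho)\succ0$, and $\mathbf H(\rho)^{-1}_{ij}$ is the absolutely convergent sum of $\prod\rho_e$ over the non-backtracking walks from $i$ to $j$. The empty walk is included if $i=j$.*

Thus all models of $\mathcal M(G,K)$ have a positive definite Bethe Hessian on $\mathbb B$ if and only if $\mathbf H_0\succ0$. Any sufficient condition for positive definiteness that uses only the strengths must imply this one. Three questions remain:

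(i) How large can the error of $Z_B$ be?

(ii) How large can the errors of the marginals be?

(iii) If $\mathbf H_0\not\succ0$, is convexity of the particular model at hand a usable substitute?

### 3.2 Edge-Specific Error Analysis: The Partition Function

The exact law of two adjacent spins has coupling $J_{ij}+W$, where $W$ is transmitted through the rest of the graph. The Bethe approximation ignores $W$. We bound it with the following tool.

**Lemma 3** (For ferromagnets: Theorem 1.1 in Ding, Song, and Sun, 2023). *Let $|J_{ij}|\le K_{ij}$ and $|\theta_i-\theta_i'|\le2h_i$. Then, for every node $o$,*

$$|\operatorname{artanh}m_o(J,\theta)-\operatorname{artanh}m_o(J,\theta')|\le2\operatorname{artanh}m_o(K,h).$$

*Consequently, in every model of $\mathcal M(G,K)$, the coupling $W$ of the joint law of two distinct spins $x_i,x_j$ satisfies $\tanh|W|\le\mathbb E_{K,0}[x_ix_j]$.*

We need both signs and therefore include a proof. Its induction and its mixture weight are those of Ding, Song, and Sun. A convex hull argument replaces their use of the FKG inequality.

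Order the edges arbitrarily as $e_1,\dots,e_L$, and let $G_k$ be the spanning subgraph with the first $k$ edges. Let $\tau_k$ be the correlation between the ends of $e_k$ in the reference model on $G_{k-1}$, and put $w_k=t_{e_k}\tau_k$. By (2), $\Xi(G_k)=(1+w_k)\,\Xi(G_{k-1})$, so

$$\Xi(G)=\prod_k(1+w_k). \tag{7}$$

For a model of $\mathcal M(G,K)$, let $\mathcal E_k$ be the error function of its restriction to $G_k$. The key step is that a new edge cannot raise the error by more than it does at the center of the reference model.

**Lemma 4.** *For every $m\in\mathbb B$,*

$$\log(1-w_k)\le\mathcal E_k(m)-\mathcal E_{k-1}(m)\le\log(1+w_k).$$

Summing over the edges gives our main result.

**Theorem 5.** *Let $G$ and $K$ be arbitrary.*

*(a) Every model of $\mathcal M(G,K)$ satisfies, at every $m\in\mathbb B$,*

$$\sum_k\log(1-w_k)\le\mathcal F_B(m)-\mathcal F(m)\le\log\Xi(G).$$

*The reference model attains the upper bound at $m=0$.*

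*(b) Every model of $\mathcal M(G,K)$ satisfies*

$$2-\Xi(G)\le\prod_k(1-w_k)\le\frac Z{Z_B}\le\Xi(G).$$

*(c) If the Bethe free energy of the reference model is convex on $\mathbb B$, in particular if $\mathbf H_0\succ0$, then*

$$\max_{\mathcal M(G,K)}\left|\frac Z{Z_B}-1\right|=\Xi(G)-1,$$

*and the reference model attains the maximum.*

The matrix that certifies convexity also certifies accuracy. Define $\zeta$ by

$$\zeta^{-1}=\det\mathbf H_0\prod_{e\in E}(1-t_e^2).$$

This is the edge zeta function of $G$ at the weights $t$ (Watanabe and Fukumizu, 2009).

**Corollary 6.** *If $\mathbf H_0\succ0$, every model of $\mathcal M(G,K)$ satisfies $\zeta^{-1/2}\le Z/Z_B\le\zeta^{1/2}$.*

### 3.3 Node-Specific Error Analysis: The Marginals

Let $\bar\tau_{ij}$ be the correlation of $x_i,x_j$ in the reference model with the edge $(i,j)$ deleted, and put

$$\ell_i=2\sum_{j\in\mathcal N(i)}\operatorname{artanh}(t_{ij}\bar\tau_{ij}).$$

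By Fisher's bound, $t_{ij}\bar\tau_{ij}$ is at most the total weight of the cycles through $(i,j)$. In particular, $\ell_i=0$ if $i$ lies on no cycle.

**Theorem 7.** *Consider any model of $\mathcal M(G,K)$.*

*(a) We have $|\partial\mathcal E/\partial m_i|\le\ell_i$ on $\mathbb B$. Hence $m^*$ becomes a stationary point of $\mathcal F_B$ after each field $\theta_i$ is changed by at most $\ell_i$.*

*(b) If $\mathbf H_0\succ0$ and $\varepsilon=\mathbf H_0^{-1}\ell$, then for all nodes and edges*

$$|m_i^*-m_i^B|\le\varepsilon_i,\qquad \big|\mathbb E[x_ix_j]-\phi'(J_{ij};m_i^B,m_j^B)\big|\le\operatorname{artanh}\bar\tau_{ij}+\varepsilon_i+\varepsilon_j.$$

Cycles therefore act as a perturbation of the fields, and convexity limits how much this perturbation is amplified. We do not claim that the constants in Theorem 7 are optimal.

### 3.4 Theoretical Discussion

By (2), $\Xi(G)$ is a ferromagnetic partition function up to an explicit factor. It has a fully polynomial randomized approximation scheme on every graph (Jerrum and Sinclair, 1993). In several cases the worst-case error is explicit. For equal strengths and degrees at most $d$, the matrix $\mathbf H_0$ is diagonally dominant when $t<1/(d-1)$, so Theorem 5(c) applies.

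*Grids.* Tiling a large grid with copies of a rectangular grid shows that $N^{-1}\log\Xi$ is at most its infinite-volume limit. The formula of Onsager (1944) then gives, for all signs and fields,

$$\frac1N\log\frac Z{Z_B}\le\frac1{8\pi^2}\iint_{[0,2\pi]^2}\log\big[(1+t^2)^2-2t(1-t^2)(\cos u+\cos v)\big]\,du\,dv.$$

This is asymptotically sharp for $t<1/3$, the range of the edge-specific criterion of Leisenberger et al. (2024). The right side is $t^4+2t^6+\cdots$ and reaches about $0.0161$ at $t=1/3$.

*Regular graphs.* Among $d$-regular graphs, the complete graph on $d+1$ nodes maximizes $Z(K,0)^{1/N}$ for equal strengths (Sah et al., 2020). For $t<1/(d-1)$, its reference model therefore maximizes $(Z/Z_B)^{1/N}$ simultaneously over all $d$-regular graphs, signs, and fields. For $d=3$ the maximum is $(1+4t^3+3t^4)^{1/4}$.

*Edge-disjoint cycles.* If no two cycles share an edge, the nonzero $w_k$ are the cycle weights. Take $|J|=K$ and $\theta=0$, and frustrate every cycle. This model attains the lower bound of Theorem 5(a) at the center.

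## 4. Convexity in Frustrated Models: Two Limitations

Leisenberger et al. (2024) conjecture that frustration helps to preserve convexity. We now show that the convexity gained in this way can be misleading, which answers question (iii) in the negative. Both constructions join small frustrated cycles by many weak edges. The proofs are in Appendix C.

**Lemma 8.** *Add new edges with couplings $A_{ij}\in[-1,1]$ to a model with Bethe Hessian $\mathbf Q(m)$. Let $\mathbf A$ be the symmetric matrix of the new couplings. The new Bethe Hessian differs from $\mathbf Q(m)-\mathbf A$ by $O(\max_i\sum_jA_{ij}^2)$ in operator norm, uniformly on $\mathbb B$.*

### 4.1 Convexity without Reliability

The Bethe approximation underestimates the susceptibility of an antiferromagnetic triangle. Many such triangles, weakly coupled, therefore become ordered before $\mathcal F_B$ loses convexity. The ordered blocks can encode MAX-CUT, in the manner of Sly and Sun (2014) and Galanis, Kalavasis, and Kandiros (2024).

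**Theorem 9.** *There are constants $\delta,\epsilon,c>0$ and $d$ with the following properties.*

*(a) It is NP-hard to approximate $\log Z$ within $\epsilon N$ for zero-field models with degrees at most $d$, couplings $|J_{ij}|\le1$, and $\nabla^2\mathcal F_B\succeq\delta\mathbf I$ on all of $\mathbb B$.*

*(b) There is a sequence of models with $\nabla^2\mathcal F_B\succeq\delta\mathbf I$ on $\mathbb B$ and fields tending to zero, in which $\max_i|m_i^B|\to0$ but $\liminf\min_im_i^*\ge c$.*

### 4.2 Verification of Convexity

For the class $\mathcal M(G,K)$, it suffices to inspect one Hessian. For an individual frustrated model, the least convex point of the box can encode a maximum cut.

**Theorem 10.** *There is a constant $\delta>0$ such that, for models with rational couplings, it is NP-hard to distinguish the following cases:*

- *$\nabla^2\mathcal F_B\succeq\delta\mathbf I$ on all of $\mathbb B$;*
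- *$\nabla^2\mathcal F_B$ has an eigenvalue at most $-\delta$ somewhere on $\mathbb B$.*

*Deciding convexity on $\mathbb B$ is coNP-hard, and so is deciding whether LBP has a unique fixed point for every choice of fields.*

## 5. Conclusion

We have shown that the zero-field ferromagnet is the worst case for the relative error of the Bethe partition function wherever coupling strengths alone guarantee convexity. Its error is a sum over even subgraphs, and this sum bounds the error of every model with the same strengths at every temperature. Convexity that relies on frustration is hard to verify and does not rule out a phase transition. We have not determined the smallest possible value of $Z/Z_B$ on a general graph, nor its largest value once the ferromagnet has lost convexity.

## Appendix A. Proofs of Sec. 3.1

**Proof of Lemma 1.** Write $\pi=\pi_J$, $u=\sqrt{\pi_{++}\pi_{--}}$, and $v=\sqrt{\pi_{+-}\pi_{-+}}$. Then $u/v=e^{2J}$ and $u+v\le\frac12$.

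(a) The arithmetic-geometric mean inequality gives

$$\sum\frac1\pi\ge\frac2u+\frac2v=\frac{8\cosh^2J}{u+v}\ge16\cosh^2J.$$

The first claim follows from (4). Differentiating $\sum xy\log\pi=4J$ in $m_i$ gives $\sum(y+\partial\phi'/\partial m_i)/\pi=0$. So $\partial\phi'/\partial m_i$ is a weighted average of the values $-y=\pm1$.

(b) The covariance of $\pi$ is $4(u^2-v^2)$. By Cauchy–Schwarz,

$$\sigma_i^2=4(\pi_{++}+\pi_{+-})(\pi_{--}+\pi_{-+})\ge4(u+v)^2,$$

and likewise for $\sigma_j^2$. Hence $|\rho_{ij}|\le|u-v|/(u+v)=\tanh|J|$. At the center these inequalities are equalities.

(c) The odds of $y$ given $x=1$ and given $x=-1$ differ by the factor $e^{4J}$. Hence $\pi$ is within a factor $e^{4|J|}$ of the product of its marginals. By (4), $\phi''(J)=\sigma_i^2\sigma_j^2(1+O(|J|))$. The covariance is $\phi'(J)-\phi'(0)$, so integration proves the claim. ∎

**Proof of Lemma 2.** For $v\in\mathbb R^N$, define on directed edges

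$$y_{j\to i}=\frac{\rho_{ij}(v_j-\rho_{ij}v_i)}{1-\rho_{ij}^2}. \tag{8}$$

These equations are equivalent to $y_{j\to i}=\rho_{ij}(v_j-y_{i\to j})$ for all directed edges. Moreover, $(\mathbf H(\rho)v)_i=v_i-\sum_jy_{j\to i}$. The solutions of $\mathbf H(\rho)v=f$ therefore correspond to the solutions of

$$y_{j\to i}=\rho_{ij}\Big(f_j+\sum_{k\in\mathcal N(j)\setminus i}y_{k\to j}\Big),\qquad v_i=f_i+\sum_{j\in\mathcal N(i)}y_{j\to i}. \tag{9}$$

Let $\mathbf B(\rho)$ be the matrix that acts on $y$ on the right side of the first equation.

First take $\rho=t$ and $f=\mathbf 1$, so that $v=\mathbf H_0^{-1}\mathbf 1>0$. Suppose that some $y_{j\to i}\le0$, and choose such an edge with $v_i$ minimal. Then $v_j<v_i$ by (8), and some $y_{k\to j}<0$ by (9). This contradicts minimality. Thus $y>0$, and (9) gives $\mathbf B(t)y<y$. So $\mathbf B(t)$ has spectral radius less than one.

For $|\rho|\le t$, the Neumann series of $\mathbf B(\rho)$ now converges absolutely and solves (9) for every $f$. This proves invertibility and the walk formula. Since $\mathbf H(s\rho)$ is invertible for all $s\in[0,1]$ and $\mathbf H(0)=\mathbf I$, we get $\mathbf H(\rho)\succ0$. ∎

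## Appendix B. Proofs of Sec. 3.2 and Sec. 3.3

**Proof of Lemma 3.** It suffices to show, for all admissible $\theta,\theta'$, that

$$|m_o(J,\theta)-m_o(J,\theta')|\le2m_o(K,h). \tag{10}$$

Indeed, we may add one constant to both $\theta_o$ and $\theta_o'$ so that the two effective fields become opposite. Then (10) is the stated inequality.

We use induction on the number of nodes and, for a fixed number of nodes, on the number of positive $h_i$. The case $h=0$ is trivial. Otherwise choose $v$ with $h_v>0$, and let $h^0$ be $h$ with $h_v$ replaced by zero. Put

$$z=\operatorname{artanh}m_v(K,h^0)\ge0,\qquad\alpha=\frac{1-\tanh(z+h_v)}{1-\tanh z},\qquad m_o^+=\mathbb E_{K,h}[x_o\mid x_v=1].$$

The field at $v$ does not affect the conditional laws given $x_v$. Since $\tanh(z+h_v)=\alpha\tanh z+1-\alpha$, it follows that

$$m_o(K,h)=\alpha\,m_o(K,h^0)+(1-\alpha)\,m_o^+. \tag{11}$$

*Part 1: an affine function.* In the models $(J,\theta)$ and $(J,\theta')$, keep the conditional laws given $x_v$, but give $x_v$ the means $\mu$ and $\mu'$, respectively. Let $D(\mu,\mu')$ be the resulting difference between the two means of $x_o$. The function $D$ is affine on $[-1,1]^2$. We must bound it at $P=(m_v(J,\theta),m_v(J,\theta'))$.

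At a corner of the square, $x_v$ is fixed in both models. The fields on $G-v$ then differ by at most $2(h_i+K_{iv})$, where $K_{iv}=0$ for non-neighbors. By induction, or trivially if $o=v$, we have $|D|\le2m_o^+$ at the corners. Hence

$$|D|\le2m_o^+\quad\text{on }[-1,1]^2. \tag{12}$$

Define the curves $C_\lambda=\{(\tanh(s+\lambda),\tanh(s-\lambda)):s\in\mathbb R\}$. Replace $\theta_v$ and $\theta'_v$ by a common value, and let this value vary. The two means of $x_v$ trace a curve $C_\lambda$. The induction hypothesis for $h^0$, applied at node $v$, gives $|\lambda|\le z$. Applied at node $o$, it gives

$$|D|\le2m_o(K,h^0)\quad\text{on the closed convex hull of }C_\lambda. \tag{13}$$

This hull contains $\pm(1,1)$ and hence the diagonal $C_0$. Taking vertical segments shows that it contains every $C_{\lambda_1}$ with $\lambda_1$ between $0$ and $\lambda$.

The point $P$ lies on a curve $C_{\lambda_2}$ with $|\lambda_2-\lambda|\le h_v$. After exchanging the two models if necessary, $\lambda_2\ge0$. Let $\lambda_1$ be the point of $[0,\lambda_2]$ nearest to $\lambda$. Then (13) holds on $C_{\lambda_1}$, and

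$$0\le\lambda_1\le z,\qquad0\le\lambda_2-\lambda_1\le h_v. \tag{14}$$

*Part 2: a decomposition of $P$.* In the coordinates $U=(1-\mu)/2$ and $V=(1+\mu')/2$, the curve $C_s$ is given by $(1-U)(1-V)=e^{4s}UV$. Write the ray from the corner $U=V=0$ through $P$ as $r\cdot(k,1-k)$, and put $\omega=4k(1-k)\in(0,1]$. For $s\ge0$, the ray meets $C_s$ at

$$r(s)=\frac2{1+R},\qquad R=\sqrt{1+\omega(e^{4s}-1)}\le e^{2s}.$$

The function $r$ is decreasing, and

$$-\frac{d}{ds}\log r(s)=\frac{2(R^2-1+\omega)}{R(1+R)}\le\frac{2R}{1+R}\le1+\tanh s.$$

Since $1+\tanh s$ is positive and increasing, (14) yields

$$\log\frac{r(\lambda_1)}{r(\lambda_2)}\le\int_z^{z+h_v}(1+\tanh s)\,ds=-\log\alpha.$$

Let $P_1$ be the point at which the ray meets $C_{\lambda_1}$. Then $P$ is a convex combination of $P_1$ and the corner, with weight $r(\lambda_2)/r(\lambda_1)\ge\alpha$ on $P_1$. Hence $P=\alpha P_1+(1-\alpha)P_2$ for some $P_2$ in the square. Now (11), (12), and (13) give (10).

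*Part 3: the consequence.* The number $2W$ is the difference between the effective fields of $j$ given $x_i=1$ and given $x_i=-1$. Apply the inequality on $G-i$ with $h_k=K_{ik}$. The magnetization on the right side is $\mathbb E_{K,0}[x_j\mid x_i=1]=\mathbb E_{K,0}[x_ix_j]$. ∎

**Proof of Lemma 4.** Fix $m$, and write $e_k=(i,j)$, $J=J_{ij}$, and $\kappa=\operatorname{artanh}\tau_k$. Give $e_k$ a variable coupling $s$. Let $\eta(s)$ be the field under which the resulting model on $G_k$ has magnetizations $m$.

In this model the law of $(x_i,x_j)$ has means $m_i,m_j$ and coupling $s+W(s)$. Here $W(s)$ is the coupling of $(x_i,x_j)$ in the model on $G_{k-1}$ with field $\eta(s)$. Lemma 3 holds for all fields, so $|W(s)|\le\kappa$. By (3) and (4),

$$\mathcal E_k(m)-\mathcal E_{k-1}(m)=\int_0^J\big[\phi'(s+W(s);m_i,m_j)-\phi'(s;m_i,m_j)\big]\,ds.$$

By Lemma 1(a), the integrand lies between $\tanh(s-\kappa)-\tanh s$ and $\tanh(s+\kappa)-\tanh s$. For either sign of $J$, the integral therefore lies between the two numbers

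$$\int_0^J[\tanh(s\pm\kappa)-\tanh s]\,ds=\log\frac{\cosh(J\pm\kappa)}{\cosh J\cosh\kappa}=\log(1\pm\tau_k\tanh J).$$

Finally, $|\tau_k\tanh J|\le w_k$. ∎

**Proof of Theorem 5.** (a) Without edges, $\mathcal F_B=\mathcal F$, so $\mathcal E_0=0$. Sum Lemma 4 over $k$ and use (7). For the reference model, symmetry gives $\mathcal F(0)=-\log Z(K,0)$, while

$$\mathcal F_B(0)=-N\log2-\sum_{(i,j)\in E}\log\cosh K_{ij}.$$

By (2), $\mathcal E(0)=\log\Xi(G)$.

(b) The last two inequalities follow from (a) and (5). The first follows from

$$1-\prod_k(1-w_k)\le\sum_kw_k\le\prod_k(1+w_k)-1.$$

(c) The Bethe free energy of the reference model is even in $m$. If it is convex, its minimum is at $0$, as is that of $\mathcal F$. Hence $Z/Z_B=e^{\mathcal E(0)}=\Xi(G)$. ∎

**Proof of Corollary 6.** Let $\mathbf H^{(k)}$ and $\zeta_k$ denote $\mathbf H_0$ and $\zeta$ for the graph $G_k$. By Lemma 2, all $\mathbf H^{(k)}$ are positive definite. Write $e_k=(i,j)$, $t=t_{ij}$, and $\Sigma=\left(\begin{smallmatrix}1&t\\t&1\end{smallmatrix}\right)$. Let $g$ be the block of $(\mathbf H^{(k-1)})^{-1}$ on $\{i,j\}$.

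Adding $e_k$ adds $\Sigma^{-1}-\mathbf I$ to the corresponding block of $\mathbf H^{(k-1)}$. The matrix determinant lemma gives

$$\frac{\zeta_{k-1}}{\zeta_k}=\det\big(\Sigma+(\mathbf I-\Sigma)g\big)=(1-tg_{ij})^2-t^2(g_{ii}-1)(g_{jj}-1).$$

The walk formula shows $g_{ii},g_{jj}\ge1$. Together with Fisher's bound, it also shows $g_{ij}\ge\tau_k$. By Lemma 2, the displayed expression stays positive as $t$ is lowered to zero, which forces $tg_{ij}<1$. Therefore $\zeta_{k-1}/\zeta_k\le(1-w_k)^2$.

Multiplying over $k$ gives $\zeta^{-1/2}\le\prod(1-w_k)\le1/\Xi(G)$. Now apply Theorem 5(b). ∎

**Proof of Theorem 7.** (a) Fix $m$ and $i$, and let $\eta$ be the field in (3). Put

$$u_J(y)=\tfrac12\log\frac{\cosh(y+J)}{\cosh(y-J)}=\operatorname{artanh}(\tanh J\tanh y).$$

For $j\in\mathcal N(i)$, let $y_j$ be the field on $j$ in the two-spin model with coupling $J_{ij}$ and means $m_i,m_j$. On a single edge $\mathcal F_B=\mathcal F$, so (3) shows that $\partial\phi/\partial m_i=u_{J_{ij}}(y_j)$. Thus

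$$\frac{\partial\mathcal E}{\partial m_i}=\operatorname{artanh}m_i-\eta_i-\sum_{j\in\mathcal N(i)}u_{J_{ij}}(y_j). \tag{15}$$

For $s\in\{\pm1\}^{\mathcal N(i)}$, let $Z_s$ be the partition function on $G-i$ in which each neighbor $k$ has field $\eta_k+s_kJ_{ik}$. Let $y_j(s)$ be the effective field of $j$ in this model when the term $s_jJ_{ij}$ is omitted. Flipping the entries of $s$ one at a time, as in Weitz (2006), gives sign vectors $s^j$ with

$$\operatorname{artanh}m_i-\eta_i=\tfrac12\log\frac{Z_{\mathbf 1}}{Z_{-\mathbf 1}}=\sum_{j\in\mathcal N(i)}u_{J_{ij}}\big(y_j(s^j)\big). \tag{16}$$

Apply Lemma 3 on $G-i$, with $h_k=K_{ik}$ for $k\in\mathcal N(i)\setminus j$ and $h_k=0$ otherwise. It shows that all $y_j(s)$ lie in one interval of length $2\operatorname{artanh}\bar\tau_{ij}$. This interval also contains $y_j$. Indeed, conditioning on $x_i$ in the full model and in the two-spin model gives

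$$\sum_{x=\pm1}\frac{1+xm_i}2\tanh\big(y_j(x\mathbf 1)+xJ_{ij}\big)=m_j=\sum_{x=\pm1}\frac{1+xm_i}2\tanh(y_j+xJ_{ij}),$$

so $y_j$ lies between $y_j(\mathbf 1)$ and $y_j(-\mathbf 1)$.

The function $|u_J'(y)|$ is even and decreases in $|y|$. Over an interval of the above length, $u_{J_{ij}}$ therefore varies by at most $2\operatorname{artanh}(t_{ij}\bar\tau_{ij})$. Inserting (16) into (15) proves the bound. Since $\nabla\mathcal F(m^*)=0$, the vector $r=\nabla\mathcal F_B(m^*)$ satisfies $|r_i|\le\ell_i$, and $m^*$ is stationary under the fields $\theta+r$.

(b) For $s\in[0,1]$, let $m(s)$ minimize $\mathcal F_B(m)-s\,r\cdot m$. By Lemma 2 and (6), this is a smooth path from $m^B$ to $m^*$, with velocity $\mathbf D\,\mathbf H(\rho)^{-1}\mathbf D\,r$. The walk formula bounds the absolute value of this velocity entrywise by $\mathbf H_0^{-1}\ell$.

By Lemma 3, the exact pair law has coupling $J_{ij}+W$ with $\tanh|W|\le\bar\tau_{ij}$. Hence $\mathbb E[x_ix_j]=\phi'(J_{ij}+W;m_i^*,m_j^*)$. By Lemma 1(a), $\phi'$ is $1$-Lipschitz in each of its three arguments, which gives the second bound. ∎

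## Appendix C. Proofs of Sec. 4

**Proof of Lemma 8.** By (6) and Lemma 1(c), a new edge adds $O(A_{ij}^2)$ to two diagonal entries and $-A_{ij}+O(A_{ij}^2)$ to two off-diagonal entries. The norm of a symmetric matrix is at most its largest absolute row sum. ∎

Both constructions start from disjoint cycles with $\tanh|J_{ij}|=t$. By diagonal dominance of $\mathbf H(\rho)$ and (6), their Bethe Hessian satisfies

$$\mathbf Q(m)\succeq\frac{1-t}{1+t}\,\mathbf I. \tag{17}$$

**Proof of Theorem 9.** *Part 1: one triangle.* Give a triangle the couplings $-\operatorname{artanh}t$, and let $T$ be the sum of its spins. Its exact and Bethe susceptibilities per node at zero field are

$$\chi=\tfrac13\mathbb E[T^2]=\frac{1-t+t^2}{1+t+t^2},\qquad\chi_B=\tfrac13\mathbf 1^{\top}\mathbf Q(0)^{-1}\mathbf 1=\frac{1-t}{1+t}.$$

Thus $\chi/\chi_B=(1+t^3)/(1-t^3)>1$.

We claim that $f_t(m)=\mathbf 1^\top\mathbf Q(m)^{-1}\mathbf 1$ is maximal at $m=0$ when $t$ is small. By (6) and $|\rho_{ij}|\le t$, we have $f_t(m)=3-\|m\|^2+O(t)$ uniformly on the box. This excludes $\|m\|\ge\frac12$. On the ball $\|m\|\le\frac12$, the function is jointly smooth in $(t,m)$, so its Hessian in $m$ tends uniformly to $-2\mathbf I$. For small $t$ it is concave and even there, which proves the claim.

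Fix such a $t$, with $\operatorname{artanh}t\le1$ rational. By Cauchy–Schwarz,

$$(\mathbf 1^\top\xi)^2\le3\chi_B\,\xi^\top\mathbf Q(m)\,\xi\qquad\text{for all }m\text{ and }\xi\in\mathbb R^3. \tag{18}$$

*Part 2: the model and its convexity.* Fix a rational $a$ with $1/\chi<a<1/\chi_B$. Below we choose a small rational $b>0$ with $a+3b<1/\chi_B$, and then a large constant $M$.

Given a cubic graph on $n$ nodes, replace each node $v$ by a block of $M$ triangles, so that $N=3Mn$. Join spins in different triangles of one block with coupling $a/(3M)$. Join spins in adjacent blocks with coupling $-b/(3M)$. All degrees are below $12M$.

For $\xi\in\mathbb R^N$, let $X_v$ be its sum over block $v$. Up to $O(1/M)$ in norm, the matrix of the new couplings has the quadratic form

$$\frac1{3M}\Big(a\sum_vX_v^2-2b\sum_{(u,v)}X_uX_v\Big)\le\frac{a+3b}{3M}\sum_vX_v^2\le(a+3b)\chi_B\,\xi^\top\mathbf Q(m)\,\xi.$$

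Here $\mathbf Q$ is the Hessian of the disjoint triangles, and the last step uses Cauchy–Schwarz and (18). By Lemma 8 and (17), $\nabla^2\mathcal F_B\succeq\delta\mathbf I$ for a constant $\delta>0$ once $M$ is large.

*Part 3: the exact free energy.* Let $Y_v$ be the average spin of block $v$, and let $Z_\triangle$ be the partition function of one triangle. With the expectation taken over independent triangles,

$$Z=Z_\triangle^{Mn}\,e^{O(n)}\;\mathbb E\exp\Big(3M\Big[\frac a2\sum_vY_v^2-b\sum_{(u,v)}Y_uY_v\Big]\Big).$$

Define

$$\mathcal R(y)=\sup_s\{sy-\tfrac13\log\mathbb Ee^{sT}\},\qquad\psi(y)=\tfrac a2y^2-\mathcal R(y).$$

The function $\psi$ is even and continuous on $[-1,1]$, and $\psi''(0)=a-1/\chi>0$. So $0$ is not a maximizer. Let $\psi^*$ be the maximum and $y_*>0$ the largest maximizer. Put

$$\Phi=\psi^*+b\,y_*^2\Big(\frac{2\,\mathrm{MC}}n-\frac32\Big),\qquad\nu=\frac{y_*^2(c_2-c_1)}{12}.$$

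Choose $b$ so small that

$$\psi(y)+3b(|y|-y_*)_+\le\psi^*+3b\nu\qquad\text{on }[-1,1]. \tag{19}$$

This is possible because $\psi$ stays a positive distance below $\psi^*$ on $|y|\ge y_*+\nu$.

For a lower bound on $Z$, restrict each $Y_v$ to a small neighborhood of $\pm y_*$, with signs given by a maximum cut. Cramér's theorem, applied to each block, gives

$$N^{-1}\log(Z/Z_\triangle^{Mn})\ge\Phi-o(1)$$

as $M\to\infty$, uniformly over cubic graphs.

For an upper bound, note that $Y_v$ takes $3M+1$ values, each with probability at most $e^{-3M\mathcal R(y)}$. Hence

$$N^{-1}\log(Z/Z_\triangle^{Mn})\le\frac1n\max_{y\in[-1,1]^n}\Big[\sum_v\psi(y_v)-b\sum_{(u,v)}y_uy_v\Big]+o(1).$$

Projecting $y$ onto $[-y_*,y_*]^n$ changes the edge sum by at most $3\sum_v(|y_v|-y_*)_+$. On that cube, the multi-affine function $-\sum y_uy_v$ has maximum $y_*^2(2\,\mathrm{MC}-3n/2)$. By (19), the upper bound is at most $\Phi+3b\nu+o(1)$.

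Put $\epsilon=3b\nu$, and take $M$ so large that both $o(1)$ terms are at most $\epsilon$. An estimate of $\log Z$ within $\epsilon N$ then determines $\Phi$ within $3\epsilon$. The two cases of the MAX-CUT problem give values of $\Phi$ at least $8\epsilon$ apart. This proves (a).

*Part 4: the marginals.* Take one block with all fields equal to $M^{-1/2}$, and let $M\to\infty$. Part 2 still gives $\nabla^2\mathcal F_B\succeq\delta\mathbf I$, so $\|m^B\|\le\|\theta\|/\delta$. All nodes are equivalent, whence $|m_i^B|\le M^{-1/2}/\delta$ and $m_i^*=\mathbb E[Y]$.

Choose $c>0$ with $\max_{|y|\le c}\psi(y)<\psi^*$. The fields change each weight by a factor $e^{O(\sqrt M)}$, so the estimates of Part 3 give $\mathbb P(|Y|\le c)\to0$. Flipping all spins gives $\mathbb P(Y<-c)\le e^{-6c\sqrt M}$. Thus $\liminf\mathbb E[Y]\ge c$. ∎

**Proof of Theorem 10.** *Part 1: a switch.* Take the four-cycle with terminals $a,b$ and middle nodes $c,d$. Give the edges $ac,cb,ad$ the coupling $1$, and give $db$ the coupling $-1$. Put $w=\tanh^21$.

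By Lemma 1(b), $r_1=\rho_{ac}\rho_{cb}$ lies in $[0,w]$ and $r_2=\rho_{ad}\rho_{db}$ lies in $[-w,0]$. The walk formula gives

$$\mathbf H^{-1}_{aa}=\mathbf H^{-1}_{bb}=\frac{1+r_1r_2}{1-r_1r_2}\le1,\qquad|\mathbf H^{-1}_{ab}|=\frac{|r_1+r_2|}{1-r_1r_2}\le w.$$

For every vector $f$ supported on the terminals, it follows that

$$\sup_m\,f^\top\mathbf Q(m)^{-1}f=f_a^2+f_b^2+2w|f_af_b|. \tag{20}$$

The upper bound comes from (6). To approach equality, let $m_d\to1$ if $f_af_b\ge0$, and let $m_c\to1$ otherwise, keeping all other coordinates zero. By Lemma 1(c), one of $r_1,r_2$ then tends to zero, while the other has modulus $w$.

*Part 2: encoding a cut.* Let $\mathbf L$ be the Laplacian of a cubic graph on $n$ nodes, so that $0\preceq\mathbf L\preceq6\mathbf I$. Take $M$ switches for each node $v$, and let $\mathbf Q$ now be the Hessian of their disjoint union.

For a small rational $\gamma>0$, define a linear map $\mathbf R:\mathbb R\times\mathbb R^n\to\mathbb R^{4nM}$ as follows. The vector $\mathbf R(z_0,z)$ equals $z_0/\sqrt{nM}$ at every $a$-terminal, $\sqrt{\gamma/M}\,(\mathbf L^{1/2}z)_v$ at the $b$-terminals of $v$, and zero elsewhere. The switches can be set independently, so (20) gives

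$$\Lambda:=\sup_m\lambda_{\max}\big(\mathbf R^\top\mathbf Q(m)^{-1}\mathbf R\big)=\max_{z_0^2+\|z\|^2=1}\Big\{z_0^2+\gamma z^\top\mathbf Lz+2w\sqrt{\gamma/n}\;|z_0|\,\|\mathbf L^{1/2}z\|_1\Big\}.$$

By duality,

$$\max_{\|z\|=1}\|\mathbf L^{1/2}z\|_1^2=\max_{s\in\{\pm1\}^n}s^\top\mathbf Ls=4\,\mathrm{MC}.$$

Put $x=2w\sqrt{\gamma\,\mathrm{MC}/n}$. Then $\Lambda$ lies between the largest eigenvalues of $\left(\begin{smallmatrix}1&x\\x&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&x\\x&6\gamma\end{smallmatrix}\right)$. Hence

$$\Lambda=1+4w^2\gamma\,\mathrm{MC}/n+O(\gamma^2).$$

We can therefore fix $\gamma$, a rational $\Lambda_0>1$, and $\nu>0$, all independent of the graph, with the following property. If $\mathrm{MC}\le c_1n$, then $\Lambda/\Lambda_0<1-\nu$. If $\mathrm{MC}\ge c_2n$, then $\Lambda/\Lambda_0>1+\nu$.

*Part 3: the model.* Add edges whose couplings are the nonzero off-diagonal entries of $\mathbf R\mathbf R^\top/\Lambda_0$. They equal $1/(\Lambda_0nM)$ between $a$-terminals and $\gamma L_{uv}/(\Lambda_0M)$ between $b$-terminals, so they are rational. The omitted diagonal entries and the row sums of squares are $O(1/M)$. By Lemma 8,

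$$\nabla^2\mathcal F_B(m)=\mathbf Q(m)-\mathbf R\mathbf R^\top/\Lambda_0+O(1/M).$$

Also, $\Lambda$ is the supremum of $\xi^\top\mathbf R\mathbf R^\top\xi/\xi^\top\mathbf Q(m)\xi$ over $m$ and $\xi\ne0$.

If the cut is small, the Hessian is at least $\nu\mathbf Q(m)-O(1/M)\mathbf I$ everywhere. If the cut is large, some $m$ and some unit vector $\xi$ satisfy

$$\xi^\top\nabla^2\mathcal F_B(m)\,\xi\le-\nu\,\xi^\top\mathbf Q(m)\,\xi+O(1/M).$$

By (17), a large constant $M$ gives the two cases of the theorem.

In the first case, the stationary point is unique for all fields. In the second, choose the fields so that the point $m$ just found is stationary. It is not a minimum, so the global minimum is a second stationary point. Both properties in the theorem thus hold for small cuts and fail for large ones, and deciding either is coNP-hard. ∎
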